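# BOUNDED-DEGREE ROOTED TREES AND AVERAGE DEGREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex combination of rooted, not necessarily spanning, trees of a simple connected graph, in which each node respects its capacity on average over the trees containing it. We ask how much the capacities must be raised for the same node and edge frequencies to be realized by bounded-degree trees. For every graph, the worst case over all roots and capacities lies between $\tau-2$ and $3\tau-1$, where $\tau$ measures the largest $K_{2,t}$ minor in which a node of the two-node side is uncontracted. On planar graphs it is at most $2\tau+3$, and the factor 2 is optimal. It is zero exactly when every block is a cycle or has at most four nodes. We also disprove a published decomposition theorem for the bounded-degree rooted tree polytope and give a corrected version.

**Keywords:** Bounded-Degree Rooted Tree; Polytope; Convex Decomposition; Excluded Minors

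**Mathematics Subject Classification.** 05C05, 05C83, 52B05, 90C57

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with at least two nodes, let $r\in V$ be its *root*, and let each node $v$ have a positive integer *capacity* $c_v$. A *rooted tree* is a subtree of $G$ containing $r$. It is *bounded-degree* if no degree exceeds the corresponding capacity. Kerivin and Zhao [6] studied the convex hull $\mathcal B(G,r,\mathbf c)$ of the edge incidence vectors of these trees, and described it when $G$ is a tree or a cycle.

Their description on trees rests on the upload-capacity inequalities. If $x_e$ and $y_v$ denote the frequencies of edge $e$ and node $v$ in a convex combination of rooted trees, these inequalities read

$$\mathbf x(\delta(v))\le c_v\,y_v\qquad\text{for all } v\in V. \tag{1}$$

They are valid in every graph, but they only enforce the capacities on average. In the streaming application of [6], a stream is split among several trees, and (1) limits what a peer uploads in proportion to what it receives. We ask whether the stream can then be split anew, with the same load on every link and the same rate at every peer, so that each tree nearly respects the capacities.

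For spanning trees the answer does not depend on the graph. Improving on Goemans [3], Singh and Lau [9] showed in effect that one extra unit of capacity always suffices. Hörsch [4] proved that $k$ edge-disjoint spanning trees can be rearranged so that their degrees at each node differ by $O(\log k)$. Illingworth, Powierski, Scott and Tamitegama [5] obtained a difference of at most 4 for $k=2$.

Less is known without the spanning property. The additive degree guarantee of Lau and Singh [7] for Steiner trees comes with a factor 2 in the cost, so it does not preserve frequencies. Goemans [2] described the uncapacitated polytope, in node and edge variables, on series-parallel graphs. The closest earlier work is the thesis of Zhao [10], which reports a description of the capacitated polytope in these variables on cacti. We know of no earlier study of the question on general graphs.

We answer it for every graph, up to a factor of three and an additive constant. Section 2 defines the *excess* $\sigma(G)$, which is the capacity increase needed in the worst case over all roots and capacities, and a graph parameter $\tau(G)$. Sections 2 and 3 prove that

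$$\tau(G)-2\le\sigma(G)\le 3\tau(G)-1,$$

and that the best coefficient of $\tau(G)$ in the upper bound is 2 on planar graphs. Section 4 characterizes the graphs with zero excess, and treats the case of a single capacity at the root. Section 5 shows that the decomposition at the root stated in [6, Theorem 5.1] is false, and corrects it. The proofs do not use the results cited above.

We close this introduction with some notation. The set of edges at $v$ is $\delta(v)$, and $\mathbf x(F)=\sum_{e\in F}x_e$. A node set $C$ is *connected* if it is nonempty and $G[C]$ is connected, and $N(C)$ is the set of nodes outside $C$ with a neighbour in $C$. For a subtree $T$, the degree and neighbourhood of $v$ are $d_T(v)$ and $N_T(v)$, with $d_T(v)=0$ if $v\notin V(T)$. The incidence vector of the edges and nodes of $T$ is $\chi^T\in\{0,1\}^E\times\{0,1\}^V$. The one-node tree $\{r\}$ replaces the empty tree of [6], which does not change $\mathcal B(G,r,\mathbf c)$.

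## 2. The average-degree relaxation

### 2.1. Excess and rearrangements

Let $\mathcal T(G,r)$ be the convex hull of the vectors $\chi^T$ of all rooted trees, and $\mathcal B^+(G,r,\mathbf c)$ that of the bounded-degree ones. Thus $\mathcal B(G,r,\mathbf c)$ is the projection of $\mathcal B^+(G,r,\mathbf c)$ on the edge variables. The latter polytope is contained in

$$\mathcal Q(G,r,\mathbf c)=\{(\mathbf x,\mathbf y)\in\mathcal T(G,r):(\mathbf x,\mathbf y)\text{ satisfies }(1)\}.$$

The *excess* $\sigma(G)$ is the least integer $s\ge0$ such that

$$\mathcal Q(G,r,\mathbf c)\subseteq\mathcal B^+(G,r,\mathbf c+s\mathbf 1)\qquad\text{for all } r \text{ and } \mathbf c.$$

For $v\in V$, let $\tau_v$ be the maximum of 1 and the numbers

$$|N(v)\cap N(C)|,\qquad C\subseteq V\setminus\{v\}\text{ connected},$$

and let $\tau(G)=\max_v\tau_v$. For $t\ge2$, one has $\tau_v\ge t$ exactly when $G$ has a $K_{2,t}$ minor in which $\{v\}$ is a branch set of the two-node side.

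**Theorem 2.1.** *For every $G$, $r$ and $\mathbf c$, each point of $\mathcal Q(G,r,\mathbf c)$ is a convex combination of rooted trees $T$ with $d_T(v)\le c_v+3\tau_v-1$ for all $v\in V$. Moreover,*

1. *$\tau(G)-2\le\sigma(G)\le3\tau(G)-1$;*
2. *$\sigma(G)\le2\tau(G)+3$ if $G$ is planar, and $\sigma(G)\le2\tau(G)$ if $G$ is series-parallel;*
3. *for each $t\ge4$ there is a planar graph with $\tau(G)=t$ and $\sigma(G)\ge2t-4$.*

Since $\tau(K_{2,t})\ge t$, while $\tau(G)<t$ if $t\ge 2$ and $G$ has no $K_{2,t}$ minor, we obtain the following.

**Corollary 2.2.** *The connected graphs of a minor-closed class have bounded excess if and only if the class excludes some $K_{2,t}$.* □

The proof of Theorem 2.1 is completed at the end of Section 3. It uses finite *families* $(T_1,\dots,T_k)$ of rooted trees, with repetitions allowed. The *mean* of a family is $\frac1k\sum_i\chi^{T_i}$. A *rearrangement* is a family of $k$ rooted trees with the same mean. The *spread* at $v$ is the largest difference between the degrees of $v$ in two members containing $v$, or 0 if no member contains $v$.

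The polytope $\mathcal Q(G,r,\mathbf c)$ is rational, so each of its extreme points is the mean of a family.

**Lemma 2.3.** *Let $D$ be a positive integer. If a family has its mean in $\mathcal Q(G,r,\mathbf c)$ and has spread at most $D$ at $v$, then every member has degree at most $c_v+D-1$ at $v$.*

*Proof.* If some member has degree greater than $c_v$ at $v$, then by (1) another member containing $v$ has degree at most $c_v-1$ there. □

### 2.2. Lower bounds

**Lemma 2.4.** *Let $S,T$ be rooted trees and $0<\lambda<1$. Let $R$ be a tree with positive coefficient in an expression of $\lambda\chi^S+(1-\lambda)\chi^T$ as a convex combination of rooted trees. Then*

1. *$S\cap T\subseteq R\subseteq S\cup T$;*
2. *if $R$ contains a node lying in only one of $S,T$, it contains all edges of $S\cup T$ at that node;*
3. *a non-root node that is a leaf of both $S$ and $T$ is a leaf of $R$.*

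*Proof.* The inequalities $0\le x_e\le y_u\le1$ for $e\in\delta(u)$, and $\mathbf x(\delta(u))\ge y_u$ for $u\ne r$, are valid for $\mathcal T(G,r)$. Those that are tight for both $S$ and $T$ are tight for $R$. □

**Proposition 2.5.** *Every graph satisfies $\sigma(G)\ge\tau(G)-2$.*

*Proof.* We may assume $t=\tau(G)\ge3$. Choose a root $r$ and a connected set $C\not\ni r$ with $N(r)\cap N(C)=\{a_1,\dots,a_t\}$. Let $S$ be the star with edges $ra_1,\dots,ra_t$. Let $T$ consist of $ra_1$, a spanning tree of $G[C]$, and one edge from each $a_i$ to $C$.

Take $\lambda=1/(t-1)$, $c_r=2$, and $c_u=|V|$ for $u\ne r$. The point $\lambda\chi^S+(1-\lambda)\chi^T$ has $\mathbf x(\delta(r))=2$, so it lies in $\mathcal Q(G,r,\mathbf c)$.

Let $R$ be as in Lemma 2.4. If $R$ meets $C$, it contains $T$, and hence equals $T$ because $T$ spans $S\cup T$. Otherwise $R$ is a subtree of $S$ containing every $a_i$, so $R=S$. Every decomposition of the point therefore uses $S$, whose root degree is $c_r+t-2$. □

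**Proposition 2.6.** *For each $t\ge4$ there is a planar graph with $\tau(G)=t$ and $\sigma(G)\ge2t-4$.*

*Proof.* Let $m=t-1$. Take a path $z_0h_1z_1h_2\cdots h_mz_m$. For $1\le i<m$, add a path $h_ia_iu_ia_i'h_{i+1}$ with three new nodes. Join a new node $r$ to all the nodes $z_i$ and $u_i$. As $G-r$ is outerplanar, $G$ is planar.

The set $N(r)$ splits into the $m+1$ groups $\{z_0\}$, $\{z_i,u_i\}$ for $1\le i<m$, and $\{z_m\}$. Each two-node group separates $G-r$ into a left and a right side. Let $C\not\ni r$ be connected. If $N(C)$ contains a whole two-node group, then $C$ lies on one side of it and $N(C)$ misses all groups on the other side. This happens at most once in each direction, and each occurrence loses $z_0$ or $z_m$. Hence $\tau_r\le m+1$. Equality is attained by the set of all $h_i$, all $a_i$, and $z_1,\dots,z_{m-1}$. The other nodes have degree at most 4, so $\tau(G)=t$.

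Let $S$ consist of the edges at $r$ and at the nodes $u_i$. Let $T$ consist of $rz_0$ and the edges at the nodes $h_i$. Their root degrees are $2m$ and 1. The nodes $a_i,a_i'$ are leaves of both trees. A tree $R$ as in Lemma 2.4 thus contains exactly one of $h_i,u_i$ and exactly one of $u_i,h_{i+1}$. So it has the node set of $S$ or of $T$, and Lemma 2.4 gives $R=S$ or $R=T$.

Taking $\lambda=1/(2m-1)$ and the capacities of the previous proof yields $\sigma(G)\ge2m-2$. □

These bounds carry over to the edge variables once a pendant edge $vv'$ is attached to each node $v\in V$. Raise each $c_v$ by one and set $x_{vv'}=y_v$. In any decomposition of the extended edge vector, $v$ has frequency at least $y_v$. The frequencies over $V$ sum to $\mathbf x(E)+1=\mathbf y(V)$, so they equal $\mathbf y$, and every tree containing $v$ contains $vv'$.

## 3. Balancing rooted trees

The upper bounds follow from a combinatorial statement whose bounds do not depend on the number of trees.

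**Theorem 3.1.** *Every family of rooted trees has a rearrangement with spread at most $3\tau_v$ at every node $v$. The bound can be replaced by $2\tau_v+4$ if $G$ is planar, and by $2\tau_v+1$ if $G$ is series-parallel. Such a rearrangement can be found in time polynomial in $|V|$ and the number of trees.*

We improve the family two members at a time, as is done for equitable colourings [1] and for spanning trees [4]. The difficulty is to find an exchange that improves one node without disturbing the nodes already treated.

### 3.1. Exchanges between two trees

Fix rooted trees $S,T$ and a node $v$ belonging to both. Orient both trees away from $v$, which need not be the root. Arcs of $S$ and arcs of $T$ are regarded as distinct, even when they come from the same edge. Let

$$Z=N_S(v)\cap V(T),\qquad Y=N_S(v)\setminus V(T).$$

For $z\in Z$, the arc $vz$ of $S$ is the *spoke* of $z$, and the arc of $T$ entering $z$ is the *mate* of this spoke. A node outside $Z\cup\{v\}$ is *ordinary*. An arc without an ordinary end enters a node of $Z$, so it is a spoke or a mate. The arcs are therefore partitioned into *parts* of two kinds.

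* Each component of $(S\cup T)-(Z\cup\{v\})$ gives a part. It consists of the arcs with an end in the component, together with the spokes whose mates are among these arcs. The node set of the component is the *core* of the part.
* Each remaining spoke forms a part with its mate. Such a part has an empty core.

The *gain* $g(F)$ of an arc set $F$ is the number of arcs of $S$ in $F$ leaving $v$, minus the number of arcs of $T$ in $F$ leaving $v$. The gains of the parts sum to $d_S(v)-d_T(v)$.

To *swap* a part $K$ is to move each of its arcs to the other tree. This gives two digraphs $S',T'$, whose nodes are $v$ and the ends of their arcs.

**Lemma 3.2.** *The graphs underlying $S'$ and $T'$ are rooted trees, and*

$$\chi^{S'}+\chi^{T'}=\chi^S+\chi^T,\qquad d_{S'}(v)=d_S(v)-g(K),\qquad d_{T'}(v)=d_T(v)+g(K).$$

*Proof.* All arcs at an ordinary node lie in one part. Such a node thus has its arcs of $S$ in one of $S',T'$ and its arcs of $T$ in the other. A node of $Z$ is entered by its spoke in one of $S',T'$ and by the mate in the other. This proves the three equations, and in particular both digraphs contain $r$. It also shows that in each digraph every node other than $v$ has exactly one entering arc, while $v$ has none.

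Follow entering arcs backwards from any node of $S'$ or $T'$. The walk can pass from an arc of $T$ to an arc of $S$ only at a node of $Z$, and it then follows a spoke to $v$. So it changes between $S$ and $T$ at most twice. Since $S$ and $T$ are acyclic, the walk is finite and ends at $v$. Both digraphs are therefore arborescences. □

### 3.2. Bounding the gains

The following technical lemma is used twice.

**Lemma 3.3.** *Let $H$ be a connected subgraph of $G-v$ that meets $T$, and let $Y_0\subseteq Y\cap V(H)$. Call a component of $H-Y_0$ main if it meets $T$. Suppose that every edge of $H$ not in $S$ lies within a main component. Then the bipartite graph $\Gamma$ recording adjacency in $H$ between the nodes of $Y_0$ and the main components is connected.*

*Proof.* A path of $H$ avoiding the main components uses only edges of $S-v$. It thus contains at most one node of $N_S(v)$, and so at most one node of $Y_0$.

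Now take a path of $H$ whose ends are in $Y_0$ or in main components. Each maximal subpath avoiding the main components begins and ends in $Y_0$, and hence is a single node. The path therefore gives a walk in $\Gamma$. □

A part *touches* a node set $X$ if one of its arcs has an end in $X$.

**Lemma 3.4.** *Let $X\subseteq V\setminus\{v\}$ be a connected set that meets $T$, and let $F$ be the union of the parts touching $X$. Then*

$$g(F)\le2\tau_v-1+|X\cap N_S(v)|.$$

*Proof.* Let $U$ be the union of $X$ and the cores of these parts. If a spoke has an end in $X$, so does its mate. It follows that each nonempty core in question meets $X$ or is joined to $X$ by an arc, so $U$ is connected. It also follows that an arc other than a spoke belongs to $F$ if and only if it has an end in $U$.

Consider the nodes of $Z\setminus X$ incident with an arc of $F$. Let $Z_1$ consist of those whose spoke is in $F$, and $Z_2$ of the others. Each of these nodes lies outside $U$ and is incident with an arc of $F$ that is not a spoke. Hence it belongs to $N(U)\cap N(v)$, and

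$$|Z_1|+|Z_2|\le\tau_v. \tag{2}$$

Let $Y_0=(Y\cap U)\setminus X$, and let $d$ be the number of arcs of $T$ in $F$ leaving $v$. Then

$$g(F)=|X\cap N_S(v)|+|Z_1|+|Y_0|-d. \tag{3}$$

Let $m\ge1$ be the number of components of $T-v$ that meet $U$. For each of them, take a path of $T$ from $v$ to a node of $U$ in that component. Its last arc is in $F$. Let $w$ be the tail of its first arc in $F$. If $w\ne v$, then the arc of $T$ entering $w$ is not in $F$. In that case $w$ is neither ordinary nor in $X$, and its spoke is not in $F$, so $w\in Z_2$. Thus

$$m\le d+|Z_2|. \tag{4}$$

Let $H$ have as nodes those of $U$ and of these $m$ components. Its edges are those of $G[X]$ and those of $S\cup T$ between its nodes. It is connected. The graph $H-Y_0$ has at most $m$ main components, and one of them contains $X$. Lemma 3.3 therefore applies.

In a spanning tree of $\Gamma$, at most $m-1$ nodes of $Y_0$ are not leaves. Together with the main components they form a connected set $C\not\ni v$, and the other nodes of $Y_0$ lie in $N(C)\cap N(v)$. Hence

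$$|Y_0|\le\tau_v+m-1. \tag{5}$$

By (5), (4) and (2),

$$|Z_1|+|Y_0|-d\le|Z_1|+|Z_2|+\tau_v-1\le2\tau_v-1,$$

and (3) completes the proof. □

**Corollary 3.5.** *Every part $K$ satisfies $g(K)\le2\tau_v-1$.*

*Proof.* If the core contains a node $u$ of $T$, then $u\notin N_S(v)$ and $K$ is the only part touching $\{u\}$. Apply Lemma 3.4 with $X=\{u\}$.

If the core is nonempty and avoids $T$, then $K$ has no spoke and the core is connected in $S-v$, so $g(K)\le1$. A part with an empty core also has gain at most 1. □

### 3.3. Node ordering and upper bounds

An ordering $v_1,\dots,v_n$ of $V$ is *admissible* if $v_1=r$ and every nonempty initial segment is connected. Let $b_v$ be the number of neighbours of $v$ that precede it. The first assertion below is in the spirit of Mader's theorem on degrees and local connectivity [8].

**Lemma 3.6.** *There is an admissible ordering with $b_v\le\tau_v+1$ for all $v$. There is one with $b_v\le5$ for all $v$ if $G$ is planar, and one with $b_v\le2$ for all $v$ if $G$ is series-parallel.*

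*Proof.* We build the ordering backwards. Given a connected induced subgraph $H$ containing $r$ and another node, it suffices to find $v\ne r$ such that $H-v$ is connected and $d_H(v)$ satisfies the bound. Neighbourhoods are taken in $H$.

If $r$ is adjacent to all other nodes, let $C=\{r\}$ and take any $v\ne r$. Otherwise, grow a connected set from $\{r\}$ one node at a time, and let $C$ be the first set with $C\cup N(C)=V(H)$. Let $v$ be a node that was neither in nor adjacent to the previous set. In both cases $v\notin C$, and $v$ has exactly one neighbour in $C$. Its other neighbours lie in $N(C)$, so $d_H(v)\le\tau_v+1$. Also $H-v$ is connected through $C$.

For the other assertions, choose a block $B$ of $H$ and a node $\rho$ of $B$ such that $B-\rho$ contains neither $r$ nor an articulation node of $H$. A simple planar graph with at least two nodes has two nodes of degree at most 5. A simple series-parallel one has two nodes of degree at most 2. Take such a node $v\ne\rho$ of $B$. □

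*Proof of Theorem 3.1.* Fix an admissible ordering and treat the nodes in that order. Let $v$ be the current node and $X$ the set of its predecessors. Either $X$ is empty, or it is connected and contains $r$.

Repeat the following step as long as possible. Choose members $S,T$ containing $v$, and a part $K$ not touching $X$, such that

$$0<g(K)<\Delta:=d_S(v)-d_T(v),$$

and swap $K$. By Lemma 3.2 the result is a rearrangement. The presence and the degree of each node of $X$ are unchanged in every member. The sum $\sum_i d_{T_i}(v)^2$ decreases by $2g(K)(\Delta-g(K))>0$, so there are at most $k|V|^2$ steps at $v$, where $k$ is the number of trees.

Suppose that, when no step is possible, two members containing $v$ have $\Delta>2\tau_v-1+b_v$. By Lemma 3.4, the parts touching $X$ have total gain less than $\Delta$; this is trivial if $X=\emptyset$. Some other part thus has positive gain. By Corollary 3.5 its gain is less than $\Delta$, so a step is possible, a contradiction.

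The spread at $v$ is therefore at most $2\tau_v-1+b_v$, and later steps do not alter it. Lemma 3.6 gives the three bounds. The orderings and each step can be computed in polynomial time, without knowing the numbers $\tau_v$. □

*Proof of Theorem 2.1.* Write each extreme point of $\mathcal Q(G,r,\mathbf c)$ as the mean of a family, and apply Theorem 3.1 and Lemma 2.3. The upper bounds follow by convexity. The lower bounds are Propositions 2.5 and 2.6. □

## 4. Characterizations of exactness

### 4.1. With a capacity at every node

A *theta* is the union of three internally disjoint paths between two nodes. The *house* is the theta with path lengths 1, 2 and 3. The next theorem determines how far the descriptions on trees [6] and cacti [10] extend using (1) alone.

**Theorem 4.1.** *The following are equivalent.*

1. *$\mathcal Q(G,r,\mathbf c)=\mathcal B^+(G,r,\mathbf c)$ for all $r$ and $\mathbf c$, that is, $\sigma(G)=0$.*
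2. *Every block of $G$ is a cycle or has at most four nodes.*
3. *$G$ has neither $K_{2,3}$ nor the house as a minor.*
4. *For every root, every family of rooted trees has a rearrangement with spread at most 1 at every node.*

*Proof.* **Statements 2 and 3 are equivalent.** Statement 2 is preserved under taking minors, and it fails for $K_{2,3}$ and the house.

Conversely, take a longest cycle in a block violating statement 2. If it spans the block, add a chord. Otherwise add an ear with an inner node; the cycle then has length at least 4, or the ear would yield a longer one. In either case we obtain a theta with at least five nodes, which is a subdivision of $K_{2,3}$ or of the house.

**Statement 1 implies statement 2.** Suppose that $G$ contains such a theta $\Theta$. If it is a subdivision of $K_{2,3}$, then $\tau(G)\ge3$ and Proposition 2.5 gives $\sigma(G)\ge1$.

Otherwise $\Theta$ consists of an edge $ru$ and two $r$-$u$ paths $P,P'$ with at least three and two edges, respectively. Take $r$ as the root and all capacities equal to 2. Let $e$ be an edge of $P$ avoiding $r$ and $u$. Let $f,f'$ be the edges of $P'$ at $r$ and $u$. The midpoint of the trees

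$$S=\Theta-\{e,f'\},\qquad T=\Theta-\{ru,f\}$$

lies in $\mathcal Q(G,r,\mathbf c)$. Any decomposition of it uses a tree containing $ru$. By Lemma 2.4, this is a spanning tree of $\Theta$ containing both end edges of $P$. It must also contain $f$ or $f'$, so it has degree 3 at $r$ or at $u$.

**Statement 2 implies statement 4.** First let $G$ be a single block. Choose a rearrangement minimizing $\Phi=\sum_i\sum_u d_{T_i}(u)^2$, and suppose that members $S,T$ containing $v$ satisfy $d_S(v)\ge d_T(v)+2$.

If $d_T(v)=0$, then $T=\{v\}$, and moving one branch of $S$ at $v$ to $T$ decreases $\Phi$. Otherwise $d_S(v)\ge3$. Then $G$ has four nodes, $S$ is the spanning star at $v$, and $v$ is a leaf of $T$.

If $T$ misses a node $u$, moving $u$ and $vu$ from $S$ to $T$ decreases $\Phi$. If not, $T$ has a leaf $u\ne v$, whose neighbour $p$ is not $v$. Exchange $vu$ and $pu$ between the two trees. The degrees at $v$ change from $(3,1)$ to $(2,2)$. Those at $p$ change from $(1,d)$ to $(2,d-1)$, where $d\ge2$. Again $\Phi$ decreases, a contradiction.

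In general, start from $\{r\}$ and add the blocks one at a time, so that each new block $B$ meets the current graph $H$ in a single node $\rho$. The nonempty intersections of the given trees with $B$ are trees rooted at $\rho$. Rearrange them as above, and rearrange the intersections with $H$ by induction. The two families have equally many members containing $\rho$. Sort these by degree at $\rho$, in opposite orders, and take the unions of corresponding members. The resulting degrees at $\rho$ differ by at most 1, and the spreads at the other nodes are unchanged.

**Statement 4 implies statement 1** by Lemma 2.3. □

### 4.2. With a capacity at the root only

**Theorem 4.2.** *Fix $G$ and $r$. The polytope $\{(\mathbf x,\mathbf y)\in\mathcal T(G,r):\mathbf x(\delta(r))\le k\}$ is integral for every positive integer $k$ if and only if $\tau_r\le2$.*

In particular, integrality holds for every root of an outerplanar graph. The proof needs a sharper form of Corollary 3.5.

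**Lemma 4.3.** *In the setting of Section 3.1, if $\tau_v\le2$, then every part $K$ has gain at most 1.*

*Proof.* As in Corollary 3.5, we may assume that the core $U$ meets $T$. Let $Y_0=Y\cap U$, let $Z_1$ be the set of heads of the spokes in $K$, and let $d$ be the number of arcs of $T$ in $K$ leaving $v$. Then $g(K)=|Y_0|+|Z_1|-d$.

Apply Lemma 3.3 to $H=(S\cup T)[U]$, and let $C_1,\dots,C_q$ be the main components. We count the pairs $(u,j)$ with $u\in N(v)\cap N(C_j)$. There are at most $2q$ of them.

Since $\Gamma$ is connected, at least $|Y_0|+q-1$ pairs have $u\in Y_0$. Each $z\in Z_1$ gives a further pair, with $C_j$ containing the parent of $z$ in $T$.

Finally, in each $C_j$ choose a node of $T$ nearest to $v$ in $T$. Its parent in $T$ is not ordinary, for otherwise the parent would lie in $C_j$. The parent is $v$ for at most $d$ indices. For every other index it is a node $z\in Z$, whose own parent in $T$ is not in $C_j$. The pair $(z,j)$ has thus not yet been counted. Therefore

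$$2q\ge(|Y_0|+q-1)+|Z_1|+(q-d)=2q+g(K)-1.\qquad\square$$

*Proof of Theorem 4.2.* Suppose $\tau_r\le2$. Write an extreme point as the mean of a family, and choose a rearrangement minimizing $\sum_i d_{T_i}(r)^2$. If two root degrees differed by at least 2, Lemma 4.3 would give a part of gain 1, and swapping it would decrease the sum. By Lemma 2.3, all root degrees are thus at most $k$. Every member then lies in the polytope, so the extreme point is integral.

If $\tau_r\ge3$, the proof of Proposition 2.5, with $t=\tau_r$, shows that integrality fails for $k=2$. □

## 5. Decomposition at the root

We now return to the edge variables. Let $G$ be the union of connected graphs $G_1,G_2$ having only $r$ in common. Let $\mathbf x^i,\mathbf c^i$ denote restrictions to $G_i$, and let

$$P_R(G,r,\mathbf c)=\{\mathbf x:\ \mathbf x^i\in\mathcal B(G_i,r,\mathbf c^i)\text{ for }i=1,2,\ \ \mathbf x(\delta(r))\le c_r\}.$$

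Theorem 5.1 of [6] asserts that $P_R(G,r,\mathbf c)=\mathcal B(G,r,\mathbf c)$. Its proof assumes that a face containing a point with a given integral root degree also contains an integral point with that root degree. This can fail. The descriptions on trees and cycles in [6] do not depend on that theorem.

**Proposition 5.1.** *There is a six-node instance with $P_R(G,r,\mathbf c)\ne\mathcal B(G,r,\mathbf c)$. Moreover, for every integer $s\ge0$ there is a series-parallel instance with $P_R(G,r,\mathbf c)\not\subseteq\mathcal B(G,r,\mathbf c+s\mathbf 1)$.*

*Proof.* Let $G_1$ be the house with edges $ru,ra,ab,bu,rd,du$, and let $G_2$ be an edge $rp$. Set $c_r=3$ and all other capacities equal to 2. Let $\mathbf x^1$ be the midpoint of the bounded-degree trees $\{ru,ra,bu,rd\}$ and $\{ra,ab,bu,du\}$, and let $x_{rp}=1$. Then $\mathbf x\in P_R(G,r,\mathbf c)$.

As $\mathbf x(E)=5$, every tree in a decomposition of $\mathbf x$ is spanning. Each contains $ra$, $bu$ and $rp$, and one of them also contains $ru$. That tree cannot reach $d$ without exceeding $c_r$ or $c_u$.

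For the second assertion let $t=s+3$, and give every node capacity $t$. Let $G_1$ be $K_{2,t}$, with sides $\{r,h\}$ and $\{a_1,\dots,a_t\}$, together with a pendant edge at each $a_i$. Let $G_2$ be a star with $t-2$ edges at $r$. Take $S$, $T$ and $\lambda$ from the proof of Proposition 2.5, with $C=\{h\}$, and add all pendant edges of $G$ to both trees. The edge part $\mathbf x$ of $\lambda\chi^S+(1-\lambda)\chi^T$ lies in $P_R(G,r,\mathbf c)$.

In any decomposition of $\mathbf x$, all nodes other than $h$ have frequency 1, and the frequency of $h$ is fixed by $\mathbf y(V)=\mathbf x(E)+1$. So Lemma 2.4 applies, and as before the decomposition uses $S$. Its root degree is $2t-2=c_r+s+1$. □

The following statement is what remains true.

**Theorem 5.2.** *One always has*

$$\mathcal B(G,r,\mathbf c)\subseteq P_R(G,r,\mathbf c)\subseteq\mathcal B(G,r,\mathbf c+\sigma(G)\mathbf 1).$$

*The first inclusion is an equality if every block of $G$ is a cycle or has at most four nodes. It is also an equality if $\tau_r\le2$ and $c_v\ge|\delta(v)|$ for all $v\ne r$.*

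*Proof.* The first inclusion is clear. Given $\mathbf x\in P_R(G,r,\mathbf c)$, decompose $\mathbf x^1$ and $\mathbf x^2$ into bounded-degree rooted trees. Form all unions of one tree from each side, multiplying the coefficients. This gives a point $(\mathbf x,\mathbf y)\in\mathcal T(G,r)$. It satisfies (1) at $v\ne r$ because each union does, and at $r$ by the definition of $P_R(G,r,\mathbf c)$. Hence it lies in $\mathcal Q(G,r,\mathbf c)$. The assertions follow from the definition of $\sigma(G)$ and from Theorems 4.1 and 4.2. □

## 6. Concluding remarks

One extra unit of capacity turns average degree bounds into bounds on each tree when the trees are spanning. For rooted trees, the amount needed in the worst case over roots and capacities is linear in $\tau(G)$. This holds for each individual graph, and it is independent of the number of nodes and of the size of the capacities.

Two constants are left undetermined. The best coefficient of $\tau(G)$ in the upper bound is 2 on planar graphs, but on general graphs we have only shown that it lies between 2 and 3. The difference comes from the term $b_v$ in the proof of Theorem 3.1. On outerplanar graphs, Theorems 2.1 and 4.1 place the largest excess between 1 and 4, and we do not know whether it equals 1.
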